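# Sharp comparison of minimax and nested multistage programs with mean and support constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compare the minimax and nested formulations of stagewise independent multistage problems which are jointly convex in the decisions and the data. At each stage only the mean of the data and a compact convex set containing its support are known. Shapiro showed that the two formulations of the single product inventory model are then equivalent. For vector data the nested value can be larger, and we ask how much the supports must be contracted toward the means to bring it down to the minimax value. For a $d$-dimensional ellipsoid centered at the mean, the best stagewise factor is exactly $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d+1}2))$. For a $d$-dimensional box, in the worst case over the means, it is $(e\ln d-\Theta(\ln\ln d))/d$. These factors are valid for any number of stages. Any larger factor fails for a three stage problem whose other random stage has a simplex as its support and is not contracted.

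**Key Words:** stochastic programming, distributional robustness, time consistency, convex order, problem of moments, inventory model.

## 1 Introduction

There are two natural ways of hedging a multistage decision against a family of distributions. In the minimax formulation an adversary chooses one distribution for every stage in advance. In the nested formulation the adversary chooses again after every observation. The first keeps the assumption of stagewise independence. The second can be solved by dynamic programming, but is more conservative.

Shapiro [10, section 5.1.2] showed that nothing is lost in the single product inventory model when the range and the mean of each demand are known. The reason is that, among distributions on an interval with a given mean, the one concentrated on the end points is worst for all convex functions at once [10, Lemma 5.1]. The same is true for a simplex, and this underlies classical bounds of stochastic programming (cf., [3],[6]). For other supports, including the box which arises with several products, a common worst distribution need not exist.

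We determine how much of this result survives for vector data. Comparing the optimal values by their ratio gives little, since the ratio can be exponential in the dimension $d$ (Proposition 5.1). We therefore contract the supports in the nested problem toward the means until its value no longer exceeds the minimax value. For convex problems the best stagewise factor depends only on the support and the mean (Theorem 4.1). Our main results evaluate it.

- For an ellipsoid centered at the mean, the factor is $\gamma_d:=\mathbb E|U_1|$, where $U$ is uniform on the unit sphere of $\mathbb R^d$ (Theorem 3.1). That is, $\mathbb E f(\gamma_dX)\le \mathbb E f(U)$ for every convex $f$ and every mean zero $X$ in the unit ball, and no other distribution on the ball allows a larger constant.
- For a box, in the worst case over the means, the factor is $(e\ln d-\Theta(\ln\ln d))/d$ (Theorem 3.2). The product of the end point distributions gives only $1/d$.

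The two formulations were compared under mean and variance constraints by Xin and Goldberg [14]. Iancu, Petrik and Subramanian [4] studied multiplicative approximations between static and nested risk measures. Agrawal et al. [1] bounded the ratio between worst case and independent expectations for given marginals.

The results closest to Theorem 3.1 come from the theory of steering in quantum information. Jenčová [5] described steering in terms of a common upper bound in the convex order. She also related the constant for two point distributions on a symmetric body to the 1-summing constant. Two point distributions determine the factor for the ball only within the interval $[\gamma_d/2,\gamma_d]$ (see Remark 3.2). For $d=3$ the exact value is equivalent to the steering bound for two-qubit Werner states under general measurements. This was a long standing problem, solved by Zhang and Chitambar [15] and Renner [8], after Werner [12] had treated three point distributions. Their proofs use the geometry of three dimensions. As far as we know Theorem 3.1 is new for every $d\ge4$. The recent work [16] on higher dimensional Werner states concerns sets of density matrices, which are not balls. Van Handel's comparison theorem [11] gives domination by a Gaussian vector up to an unspecified constant. We know of no earlier form of Theorem 3.2.

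Section 2 sets up the two formulations. The main work is in section 3, where we treat ellipsoids and boxes. Section 4 passes to multistage problems, and section 5 gives an inventory example.

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+:=\max\{a,0\}$, and $\mathbf 1_S$ for the indicator of a set $S$. For bounded random vectors, or their distributions, $X\preceq Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f:\mathbb R^d\to\mathbb R$. By Jensen's inequality this holds if $\mathbb E[Y|X]=X$ under some coupling. For distributions on a compact convex set $\Xi$ it suffices to test finite maxima of affine functions. By monotone convergence the inequality then extends to all bounded lower semicontinuous convex functions on $\Xi$.

## 2 Minimax and Nested Formulations

For a compact convex set $\Xi\subset\mathbb R^d$ and $\mu\in\Xi$, let $\mathcal M(\Xi,\mu)$ be the set of probability measures on $\Xi$ with mean $\mu$. For $\eta\in[0,1]$ put
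$$\mathcal M^\eta(\Xi,\mu):=\mathcal M\big(\mu+\eta(\Xi-\mu),\mu\big).$$
This set consists of the distributions of $\mu+\eta(X-\mu)$, where the distribution of $X$ belongs to $\mathcal M(\Xi,\mu)$.

Consider data $\xi_t\in\Xi_t$ with means $\mu_t$, $t=2,\dots,T$, where the sets $\Xi_t$ are convex and compact. Decisions satisfy $x_1\in\mathcal X_1$ and $x_t\in\mathcal X_t(x_{t-1},\xi_t)$, and have costs $F_1(x_1)$ and $F_t(x_t,\xi_t)$. We call the problem *convex* if the following conditions hold.

**(A1)** The functions $F_t$ are real valued on the whole space and jointly convex.

**(A2)** There are nonempty compact convex sets $C_1=\mathcal X_1,C_2,\dots,C_T$ such that, on $C_{t-1}\times\Xi_t$, the multifunction $\mathcal X_t$ has nonempty values contained in $C_t$ and a closed convex graph.

These conditions cover linear programs with random right hand sides, bounded decisions and relatively complete recourse. A policy is a sequence of Borel functions $x_t=x_t(\xi_2,\dots,\xi_t)$ satisfying the constraints for all realizations. The minimax value is
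$$v_{\rm M}:=\inf_{\text{policies}}\ \sup_{Q_t\in\mathcal M(\Xi_t,\mu_t)}\mathbb E_{Q_2\times\cdots\times Q_T}\Big[F_1(x_1)+\sum_{t=2}^TF_t(x_t,\xi_t)\Big].\tag{2.1}$$

The nested problem with contraction factors $\eta_2,\dots,\eta_T$ is defined by $\mathcal V_{T+1}\equiv0$ and
$$\begin{aligned}V_t(x_{t-1},\xi_t)&:=\inf_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\big\{F_t(x_t,\xi_t)+\mathcal V_{t+1}(x_t)\big\},\\ \mathcal V_t(x_{t-1})&:=\sup_{Q\in\mathcal M^{\eta_t}(\Xi_t,\mu_t)}\mathbb E_Q\big[V_t(x_{t-1},\xi_t)\big].\end{aligned}\tag{2.2}$$
Its value is
$$v_{\rm N}(\eta_2,\dots,\eta_T):=\inf_{x_1\in\mathcal X_1}\{F_1(x_1)+\mathcal V_2(x_1)\}.$$
The functions in (2.2) are bounded, convex and lower semicontinuous. This follows by backward induction, using compactness and convexity of the graphs and Fatou's lemma. Without contraction the nested value is an upper bound [10, Proposition 4.1]:
$$v_{\rm M}\le v_{\rm N}(1,\dots,1).\tag{2.3}$$

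## 3 Contraction Coefficients

**Definition 3.1** A measure $Q\in\mathcal M(\Xi,\mu)$ is *$\eta$-dominating* if $P\preceq Q$ for all $P\in\mathcal M^\eta(\Xi,\mu)$. The *contraction coefficient* $\eta^*(\Xi,\mu)$ is the largest $\eta\in[0,1]$ for which such a measure exists.

The maximum is attained because $\mathcal M(\Xi,\mu)$ is weakly compact. An $\eta$-dominating measure is also dominating for every smaller factor, and the coefficient is invariant under invertible affine maps. For a simplex $\eta^*=1$, since the unique distribution on the vertices with mean $\mu$ is 1-dominating.

### 3.1 Ellipsoids

Let $B$ be the unit ball of $\mathbb R^d$ and $\omega_d$ its volume. Let $U,U'$ be independent and uniform on the unit sphere. Recall that
$$\gamma_d=\mathbb E|U_1|=\frac{2\omega_{d-1}}{d\,\omega_d}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.\tag{3.1}$$
The first four values are $1,\ 2/\pi,\ 1/2,\ 4/(3\pi)$, and $\gamma_d\sim\sqrt{2/(\pi d)}$.

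**Theorem 3.1** *If $\Xi$ is a $d$-dimensional ellipsoid with center $\mu$, then $\eta^*(\Xi,\mu)=\gamma_d$. For $\Xi=B$ the distribution of $U$ is $\gamma_d$-dominating.*

**Proof.** We can assume that $\Xi=B$ and $\mu=0$. Suppose that the distribution of $Y$ is $\eta$-dominating. For a unit vector $v$, comparison with the symmetric distribution on $\pm\eta v$ gives $\eta\le\mathbb E|\langle v,Y\rangle|$. Averaging over $v$ gives $\eta\le\gamma_d\mathbb E\|Y\|\le\gamma_d$.

It remains to show that $\gamma_dX\preceq U$ whenever $X\in B$ and $\mathbb EX=0$. For $d=1$ the set $B$ is a simplex and this is clear.

Let $d\ge3$ and let $f$ be convex. By the Richter–Rogosinski theorem (cf., [9]), finitely many expectations can be matched by a finitely supported distribution. Applying this to $\mathbb EX$ and $\mathbb Ef(\gamma_dX)$, we can assume that $X$ takes finitely many values. For each value $x$ choose $v(x)\in\partial f(\gamma_dx)$. Let $v_1,\dots,v_n$ be the distinct values of $v(X)$, with probabilities $p_i>0$.

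We use a standard construction of optimal transport (cf., [2], and [13] for its relation to the convex order). The convex function
$$a\mapsto\mathbb E\max_i\{a_i+\langle v_i,U\rangle\}-\sum_ip_ia_i$$
is unchanged by adding a constant to all $a_i$, and is coercive on the hyperplane $\sum_i p_ia_i=0$. Hence it has a minimizer $a$. Ties in the maximum have probability zero, so the function is differentiable. At the minimizer, index $i$ therefore attains the maximum with probability $p_i$.

Put $\varphi(u):=\max_i\{a_i+\langle v_i,u\rangle\}$. We can couple $X$ and $U$ so that $v(X)=\nabla\varphi(U)$. Since $\mathbb EX=0$ and $\|X\|\le1$,
$$\mathbb E\langle v(X),X\rangle\le\mathbb E\|v(X)-\mathbb Ev(X)\|\le\mathbb E\|\nabla\varphi(U)-\nabla\varphi(U')\|.$$
The subgradient inequality now gives
$$\mathbb Ef(U)-\mathbb Ef(\gamma_dX)\ge\mathbb E\langle\nabla\varphi(U),U\rangle-\gamma_d\,\mathbb E\|\nabla\varphi(U)-\nabla\varphi(U')\|.\tag{3.2}$$
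Apply Lemma 3.1 below to the smooth convex functions
$$\varphi_\varepsilon(u):=\varepsilon\ln\sum_i\exp\{(a_i+\langle v_i,u\rangle)/\varepsilon\}.$$
Their gradients are uniformly bounded and, as $\varepsilon\downarrow0$, converge to $\nabla\varphi$ almost everywhere on the sphere. Thus the right hand side of (3.2) is nonnegative.

For $d=2$ we adapt the argument of Renner [8]. Rotating the axes by a right angle changes the sign of $\mathbb E|X_1|-\mathbb E|X_2|$, so we can choose axes for which this difference is zero. Let $Z$ be uniform on the four unit vectors along the axes, and put
$$L(x,z):=1+2\sqrt2\,[\langle x,z\rangle]_+-(|x_1|+|x_2|)/\sqrt2\ \ge0.$$
Then $\mathbb EL(x,Z)=1$ and $\mathbb E[ZL(x,Z)]=x/\sqrt2$. Also $\mathbb EL(X,z)=1$, because $\mathbb E[\langle X,z\rangle]_+=\mathbb E|X_1|/2$. So $L$ is the density of a coupling with respect to the product distribution, and $X/\sqrt2\preceq Z$. Conditioning $U$ on the nearest of the four vectors gives $(2\sqrt2/\pi)Z\preceq U$. Hence $(2/\pi)X\preceq U$. ∎

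The following inequality is the main step. As in the Maurey–Pisier argument [7], we integrate a derivative along random curves. The curves used here are chords of the ball stretched in the angular direction.

**Lemma 3.1** *Let $d\ge3$ and let $\varphi:\mathbb R^d\to\mathbb R$ be convex and twice continuously differentiable. Then*
$$\gamma_d\,\mathbb E\|\nabla\varphi(U)-\nabla\varphi(U')\|\le\mathbb E\langle\nabla\varphi(U),U\rangle.\tag{3.3}$$

**Proof.** Let $H:=\nabla^2\varphi$, and let $(u,v)$ be a uniformly distributed orthonormal pair. For $r\in[0,1]$ consider the seminorm
$$N_r(a,b):=\mathbb E\|H(ru)(au+bv)\|,\qquad(a,b)\in\mathbb R^2.$$
Replacing $v$ by $-v$ shows that $N_r(a,b)=N_r(a,-b)=N_r(-a,b)$. Being even and convex in $a$, it is nondecreasing in $|a|$. Therefore
$$N_r(a,cb)=cN_r(a/c,b)\le cN_r(a,b),\qquad c\ge1.\tag{3.4}$$

For $\psi\in(0,\pi)$ and $|s|\le\psi/2$ put
$$r(s):=\frac{\cos(\psi/2)}{\cos s},\qquad z_c(s):=r(s)\big(u\cos cs+v\sin cs\big).$$
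The curve $z_1$ is a chord subtending the angle $\psi$. Rotation of the pair $(u,v)$ in its plane preserves its distribution, and hence
$$\mathbb E\|H(z_c(s))z_c'(s)\|=N_{r(s)}\big(r'(s),c\,r(s)\big).\tag{3.5}$$
Define
$$\begin{aligned}\ell(\psi)&:=\mathbb E\int_{-\psi/2}^{\psi/2}\|H(z_1(s))z_1'(s)\|\,ds,\\ g(\theta)&:=\mathbb E\|\nabla\varphi(u\cos\theta+v\sin\theta)-\nabla\varphi(u)\|.\end{aligned}$$
If $\psi\le\theta<\pi$ and $c=\theta/\psi$, then $z_c$ joins two points of the sphere at angle $\theta$. Integrating the derivative of $\nabla\varphi$ along $z_c$ and using (3.4)–(3.5), we obtain
$$\frac{g(\theta)}\theta\le\frac{\ell(\psi)}\psi,\qquad0<\psi\le\theta<\pi.\tag{3.6}$$

Now choose a random line $w+\mathbb Rv$, with $v$ uniform on the sphere and $w$ uniform in the unit ball of $v^\perp$. The pair $(w/\|w\|,v)$ is uniform and independent of $\|w\|$. The corresponding chord subtends the angle $\Psi=2\arccos\|w\|$, so that
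$$\Pr(\Psi>\psi)=\cos^{d-1}(\psi/2),\qquad\mathbb E\Psi=\int_0^\pi\cos^{d-1}(\psi/2)\,d\psi=\pi\gamma_d.\tag{3.7}$$
If a matrix $A$ has eigenvalues $\lambda_i\ge0$ and orthonormal eigenvectors $q_i$, then
$$\mathbb E\|Av\|\le\sum_i\lambda_i\mathbb E|\langle q_i,v\rangle|=\gamma_d\operatorname{tr}A.$$
By Fubini's theorem, the divergence theorem and (3.1), it follows that
$$\mathbb E\ell(\Psi)=\frac1{\omega_{d-1}}\int_B\mathbb E\|H(z)v\|\,dz\le\frac{\gamma_d}{\omega_{d-1}}\int_B\operatorname{tr}H(z)\,dz=2\,\mathbb E\langle\nabla\varphi(U),U\rangle.\tag{3.8}$$

Let $\Phi$ be the angle between $U$ and $U'$. It has mean $\pi/2$ and density proportional to $\sin^{d-2}\theta$, and
$$\mathbb Eg(\Phi)=\mathbb E\|\nabla\varphi(U)-\nabla\varphi(U')\|.$$
By (3.7) the density of $\Psi$ is proportional to $\sin(\theta/2)\cos^{d-2}(\theta/2)$. The ratio of the first density to the second is proportional to $\sin^{d-3}(\theta/2)$, which is nondecreasing on $(0,\pi)$ because $d\ge3$.

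Let $\Phi^*$ and $\Psi^*$ have these densities multiplied by $\theta$ and renormalized. The ratio is still nondecreasing, so they can be coupled with $\Psi^*\le\Phi^*$. By (3.6),
$$\frac{\mathbb Eg(\Phi)}{\pi/2}=\mathbb E\frac{g(\Phi^*)}{\Phi^*}\le\mathbb E\frac{\ell(\Psi^*)}{\Psi^*}=\frac{\mathbb E\ell(\Psi)}{\pi\gamma_d}.$$
Together with (3.8) this gives (3.3). ∎

### 3.2 Boxes

Suppose now that the range and the mean of each component are known. After scaling, the support is $[0,1]^d$. The best factor valid for all means is
$$\beta_d:=\inf_{\mu\in[0,1]^d}\eta^*([0,1]^d,\mu).$$

**Theorem 3.2** *As $d\to\infty$,*
$$e(\ln d-9\ln\ln d)-O(1)\ \le\ d\beta_d\ \le\ e(\ln d-\ln\ln d)+O(1).\tag{3.9}$$
*The upper bound holds already for the mean vector whose components all equal $d^{-2}$.*

**Proof.** *Upper bound.* Let $d\ge3$, let all means equal $p:=d^{-2}$, and put $n:=\lfloor d/e\rfloor$ and $\lambda:=\ln d-\ln\ln d$. Note that $e\lambda\ge\ln d$. For an $n$-element set $S\subset\{1,\dots,d\}$ consider the convex function
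$$f_S(y):=\Big[\sum_{i\in S}y_i-d\sum_{i\notin S}y_i-\lambda\Big]_+.\tag{3.10}$$

Choose $S$ uniformly at random, and let $y$ be a vertex of the cube with $r$ ones. Then $f_S(y)=0$ unless $r>\lambda$ and all these ones lie in $S$. The latter event has probability at most $(n/d)^r\le e^{-r}$. For $r>\lambda$ we have
$$e^{-r}(r-\lambda)\le e^{-\lambda-1}=\frac{\ln d}{ed}\le\frac rd.$$
Thus $\mathbb E_Sf_S(y)\le d^{-1}\sum_iy_i$ at the vertices, and by convexity on the whole cube. Consequently
$$\mathbb E_S\mathbb E_Q[f_S]\le p\qquad\text{for all }Q\in\mathcal M([0,1]^d,\mu).\tag{3.11}$$

For a given $S$, let $X$ equal $\mathbf 1_S$ with probability $p$, equal $\mathbf 1_{S^c}$ with probability $p$, and be zero otherwise. Its mean is $\mu$. On the event $X=\mathbf 1_S$,
$$f_S(\mu+\eta(X-\mu))\ge\eta n-d^2p-\lambda=\eta n-1-\lambda.\tag{3.12}$$
If $Q$ is $\eta$-dominating, it follows that $\mathbb E_Q[f_S]\ge p(\eta n-1-\lambda)$ for every $S$. By (3.11), $\eta\le(\lambda+2)/n$, which proves the upper bound.

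*Lower bound.* Let $d$ be large and put
$$k:=\lceil(\ln d)^2\rceil,\qquad m:=\lceil d/k\rceil,\qquad a:=e(\ln d-9\ln\ln d),$$
$$\kappa:=1+k/a,\qquad\Lambda:=k(k+1)e^{a/e},\qquad\delta:=(\Lambda/m)^{1/3}.$$
Then $a>0$ and $\delta=O(1/\ln d)$, so we can assume that $\delta<1$.

Components with mean 0 or 1 are constant and can be removed. By reflection we can assume that $0<\mu_i\le1/2$. Projections preserve the convex order, so we can add components until there are exactly $mk$. Divide them into $m$ blocks of size $k$, and write $x^j$ for the $j$-th block of $x$.

For block $j$ take the distribution $Q_j$ and the kernel $K$ of Lemma 3.2 below. We show that $Q:=Q_1\times\cdots\times Q_m$ is dominating with the required factor.

Let $X$ be a random vector in the cube with mean $\mu$. Rounding its components at random to 0 or 1, with the conditional means preserved, increases it in the convex order. We can therefore assume that $X$ is binary. Denote its distribution by $P$ and put
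$$\bar K_j(\cdot):=\mathbb E\,K(\cdot\,|X^j),\qquad h_j:=\bar K_j/Q_j.$$
Under $Q$ the variables $h_j(y^j)$ are independent and have mean one. By Lemma 3.2 they lie in $[0,\Lambda]$, so their variances are at most $\Lambda$. By Chebyshev's inequality the event
$$A_j:=\Big\{y:\sum_{l\ne j}h_l(y^l)\le(1+\delta)m\Big\}$$
has probability at least $1-\Lambda/(\delta^2m)=1-\delta$.

Define $w_j:=(1-\delta)\mathbf 1_{A_j}/Q(A_j)$. This function takes values in $[0,1]$, has mean $1-\delta$, and does not depend on $y^j$. If some $w_j(y)$ is nonzero, then $\sum_lh_l(y^l)\le(1+\delta)m+\Lambda$. Hence for every $y$,
$$\sum_jw_j(y)h_j(y^j)\le(1+\delta)m+\Lambda=:1/\tau.$$
It follows that the function
$$\pi(x,y):=P(x)Q(y)\Big\{1+\tau\sum_{j=1}^mw_j(y)\frac{K(y^j|x^j)-\bar K_j(y^j)}{Q_j(y^j)}\Big\}\tag{3.13}$$
is nonnegative. The $j$-th correction term in (3.13) vanishes when summed over $x$, by the definition of $\bar K_j$. It also vanishes when summed over $y^j$, because $w_j$ does not depend on $y^j$. Thus $\pi$ is a coupling of $X\sim P$ and $Y\sim Q$.

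Let component $i$ belong to block $j$. In computing $\mathbb E[Y_i|X]$, each correction term with index $l\ne j$ vanishes on summation over $y^l$. By Lemma 3.2(ii) the remaining terms give
$$\mathbb E[Y_i|X]=\mu_i+\eta(X_i-\mu_i),\qquad\eta:=\frac{\tau(1-\delta)}\kappa=\frac{1-\delta}{\kappa m(1+\delta+\delta^3)}.$$
So $Q$, which depends only on $\mu$, is $\eta$-dominating. Finally,
$$\kappa m=\frac{mk}a\Big(1+\frac ak\Big)=\frac da\big(1+O(1/\ln d)\big).$$
Hence $d\eta=a-O(1)$, uniformly in $\mu$. ∎

In the next lemma we identify binary vectors with subsets of $\{1,\dots,k\}$.

**Lemma 3.2** *Let $\mu\in(0,1/2]^k$, $a>0$ and $\kappa=1+k/a$. There are a strictly positive distribution $Q$ on $\{0,1\}^k$ and a probability kernel $K(\cdot|\cdot)$ on $\{0,1\}^k$, the latter independent of $\mu$, such that:*

*(i) $Q$ has mean $\mu$;*

*(ii) $K(\cdot|x)$ has mean $x/\kappa$ for every $x$;*

*(iii) $\mathbb E\,K(R|X)\le k(k+1)e^{a/e}Q(R)$ for every $R$ and every binary $X$ with mean $\mu$.*

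**Proof.** Let $W,W_0,\dots,W_k$ be independent and uniform on $[0,1]$. Let $Q$ be the distribution of the vector
$$Y_i:=\mathbf 1_{\{W\le2\mu_i\}}\mathbf 1_{\{W_i\le W_0\}},\qquad i=1,\dots,k.\tag{3.14}$$
Then (i) holds. The set $\{i\ge1:W_i\le W_0\}$ equals a given $r$-element set $R$ with probability
$$\int_0^1s^r(1-s)^{k-r}ds=\frac1{(k+1)\binom kr}.$$
Therefore
$$Q(\emptyset)\ge\frac1{k+1},\qquad Q(R)\ge\frac{2\min_{i\in R}\mu_i}{(k+1)\binom kr}\quad\text{for }r\ge1.\tag{3.15}$$

Put $K(\emptyset|\emptyset):=1$. For a set $S$ with $n\ge1$ elements let $r:=\lceil n/\kappa\rceil$. With probability $n/(\kappa r)$ the kernel returns a uniformly chosen $r$-element subset of $S$, and otherwise it returns the empty set. Each element of $S$ is retained with probability $1/\kappa$, which proves (ii).

For $R=\emptyset$, assertion (iii) follows from (3.15). Let $|R|=r\ge1$. If $K(R|S)>0$ and $n=|S|$, then $R\subset S$, $n>\kappa(r-1)$ and $K(R|S)\le1/\binom nr$. For $r\ge2$ we have $n-r+1>k(r-1)/a$, and so
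$$\frac{\binom kr}{\binom nr}=\prod_{i=0}^{r-1}\frac{k-i}{n-i}\le k\Big(\frac a{r-1}\Big)^{r-1}\le ke^{a/e}.$$
The resulting bound also holds for $r=1$. Since $\Pr(R\subset X)\le\min_{i\in R}\mu_i$, we obtain
$$\mathbb E\,K(R|X)\le\frac{ke^{a/e}\min_{i\in R}\mu_i}{\binom kr}.$$
Comparison with (3.15) proves (iii). ∎

**Remark 3.1** Dependence between the components is needed. Let $Y$ have independent binary components with mean $\mu$, and let $\mathbf e_i$ be the coordinate vectors. For $X$ in the cube with mean $\mu$,
$$(X_i-\mu_i)\mathbf e_i\preceq(Y_i-\mu_i)\mathbf e_i\preceq Y-\mu.$$
Averaging over $i$ shows that $Y$ is $1/d$-dominating. No larger factor works for all means. Indeed, let all means equal $p$, let the components of $X$ be binary and identical, and take $f(y)=[\sum_iy_i-1]_+$. Domination requires $p(\eta d-1)\le\binom d2p^2$, and we can let $p\downarrow0$.

**Remark 3.2** Suppose that $\Xi=-\Xi$ and $\mu=0$, and let $X'$ be an independent copy of $X$. Then $X/2\preceq(X-X')/2$, and the latter vector has a symmetric distribution on $\Xi$. Such a distribution is a mixture of symmetric two point distributions. These therefore determine $\eta^*$ within a factor of two. For the ball their constant is $\gamma_d$, as is seen by conditioning $U$ on a hemisphere. Theorem 3.1 shows that for the ball the factor of two can be removed entirely.

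## 4 Comparison of the Multistage Formulations

We now show that the contraction coefficient is the best stagewise factor for multistage problems. The first assertion below extends the argument of [10, section 5.1.2]. The second uses the device of [10, Example 1], in which the worst distribution at one stage depends on the outcome of the preceding stage.

**Theorem 4.1** *(i) Suppose that the problem is convex and that $\eta_t\le\eta^*(\Xi_t,\mu_t)$ for $t=2,\dots,T$. Then*
$$v_{\rm N}(\eta_2,\dots,\eta_T)\le v_{\rm M}\le v_{\rm N}(1,\dots,1).\tag{4.1}$$

*(ii) Let $\Xi$ be compact and convex, $\mu\in\Xi$, and $\eta^*(\Xi,\mu)<\eta\le1$. Then there is a convex three stage problem with piecewise affine costs, with $\Xi_2$ a simplex and $(\Xi_3,\mu_3)=(\Xi,\mu)$, such that $v_{\rm N}(1,\eta)>v_{\rm M}$.*

**Proof.** (i) Choose $\eta_t$-dominating measures $Q_t^*$ and let $Q^*$ be their product. Since $V_t(x,\cdot)$ is bounded, convex and lower semicontinuous,
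$$\mathcal V_t(x)\le\mathbb E_{Q_t^*}[V_t(x,\xi_t)]\qquad\text{for all }x\in C_{t-1}.$$
For any policy, $x_{t-1}$ and $\xi_t$ are independent under $Q^*$. Hence
$$\mathbb E_{Q^*}[\mathcal V_t(x_{t-1})]\le\mathbb E_{Q^*}\big[F_t(x_t,\xi_t)+\mathcal V_{t+1}(x_t)\big].$$
Summation over $t$ shows that the expected cost of the policy under $Q^*$ is at least $v_{\rm N}(\eta_2,\dots,\eta_T)$. As $Q^*$ is admissible in (2.1), the first inequality follows. The second is (2.3).

(ii) No $Q\in\mathcal M(\Xi,\mu)$ is $\eta$-dominating. So for each such $Q$ there is a convex piecewise affine function $f$ which, after subtraction of a constant, satisfies
$$\mathbb E_Q[f]<0=\sup_{P\in\mathcal M^\eta(\Xi,\mu)}\mathbb E_P[f].$$
By weak compactness, finitely many of these functions $f_1,\dots,f_n$ suffice for all $Q$. The vectors $(\mathbb E_Q[f_1],\dots,\mathbb E_Q[f_n])$ then form a compact convex set disjoint from $\mathbb R^n_+$. By strict separation there is a probability vector $w$ such that
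$$\max_{Q\in\mathcal M(\Xi,\mu)}\sum_jw_j\mathbb E_Q[f_j]<0.\tag{4.2}$$

Let $\Xi_2$ be the simplex of probability vectors in $\mathbb R^n$, and let $\mu_2:=w$. Impose the constraints $x_1=0$, $x_2=\xi_2$ and $x_3=x_2$. Put $F_1=F_2=0$ and
$$F_3(x_3,\xi_3):=\max_j\{f_j(\xi_3)-L(1-x_{3j})\},\qquad L:=2\max_j\max_\Xi|f_j|.$$
At the $j$-th vertex of the simplex this function equals $f_j(\xi_3)$. By convexity, in both formulations a worst distribution of $\xi_2$ is the one which gives mass $w_j$ to the $j$-th vertex. Therefore $v_{\rm N}(1,\eta)=0$, while $v_{\rm M}$ is the negative number in (4.2). ∎

Combining this with Theorems 3.1 and 3.2, we obtain the following for convex problems with any number of stages.

- In (4.1) we can take $\eta_t=\gamma_d$ at every stage whose support is a $d$-dimensional ellipsoid centered at the mean.
- We can take $\eta_t=\beta_d=(e\ln d-\Theta(\ln\ln d))/d$ at every stage whose support is a $d$-dimensional box, whatever the mean.

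Both factors are optimal in the sense of Theorem 4.1(ii), the second in the worst case over the means. The simplex stage there is used with its own coefficient $\eta^*=1$. We do not claim optimality for the narrower class of problems in which all stages have the same support and are all contracted.

## 5 Inventory Model with Several Products

The upper bound of Theorem 3.2 is realized by a two period inventory model in which the products are linked by a common budget.

There are $d\ge3$ products, each with an initial stock of one unit. The first period demand has a known distribution. It equals $\mathbf 1_S$, where $S$ is a uniformly chosen set of $n$ products, $1\le n<d$. After observing $S$ the company orders $z\in\mathbb R^d_+$ at unit price $1/2$, so that the stock becomes $x=\mathbf 1_{S^c}+z$.

About the second period demand $D$ it is known only that each component lies in $[0,1]$ and has mean $p=d^{-2}$. The final backorder and holding cost is
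$$G(x,D):=\sum_{i=1}^d\big([D_i-x_i]_++d\,[x_i-D_i]_+\big).$$
A budget $d(d-n)+\lambda$ has been set aside for this cost. The objective is the ordering cost plus the budget overrun,
$$\tfrac12\sum_iz_i+\big[G(x,D)-d(d-n)-\lambda\big]_+.\tag{5.1}$$

In the minimax problem, with value $v_{\rm M}$, the demand $D$ is independent of $S$. In the nested problem, with value $v_{\rm N}(\eta)$, its distribution is chosen after $S$ and $z$ are known, and its ranges are contracted by the factor $\eta$.

**Proposition 5.1** *(i) If $n=\lfloor d/e\rfloor$ and $\lambda=\ln d-\ln\ln d$, then $v_{\rm N}(\eta)>v_{\rm M}$ whenever $(\lambda+2)/n<\eta\le1$.*

*(ii) If $n=\lceil d/2\rceil$ and $\lambda=n-1$, then $v_{\rm N}(1)\ge p$, while $v_{\rm M}\le p\,d\,2^{1-d}$.*

**Proof.** For $z=0$ the cost (5.1) equals $f_S(D)$, with $f_S$ given by (3.10). An order $z$ decreases $G$ by at most $\sum_iz_i$.

(i) The policy $z=0$ and (3.11) give $v_{\rm M}\le p$. In the nested problem use the distribution described before (3.12), and count the overrun only on the event $X=\mathbf 1_S$. For every $S$ and $z$ the expected cost is at least
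$$\tfrac12\sum_iz_i+p\Big(\eta n-1-\lambda-\sum_iz_i\Big)\ge p(\eta n-1-\lambda)>p.$$

(ii) Here $f_S(\mathbf 1_S)=1$, so the same argument gives $v_{\rm N}(1)\ge p$. At every other vertex of the cube $f_S$ vanishes. Hence
$$\mathbb E_Sf_S(y)\le\frac{\sum_iy_i}{n\binom dn}$$
at the vertices, and by convexity on the whole cube. The policy $z=0$ therefore gives
$$v_{\rm M}\le\frac{dp}{n\binom dn}=\frac p{\binom{d-1}{n-1}}.$$
The denominator is the largest of the $d$ binomial coefficients of order $d-1$, and so is at least $2^{d-1}/d$. ∎
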